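# Minimax Estimation of the Volume Under the ROC Surface with $K$ Classes and Nonignorable Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nonignorable disease verification, the volume under the ROC surface (VUS) can be estimated by jointly fitting a multinomial logistic disease model and a logistic verification model. Existing theory gives root-$n$ convergence at fixed regular parameter values. We ask what accuracy can be guaranteed over the model, and how it depends on the number $K$ of disease classes. The VUS is identifiable even where the parameters are not, but its minimax risk has exact order $n^{-1/\max(10,\,2K-1)}$. The rate is thus the same for two to five classes and deteriorates from the sixth class on. For the true class fractions the order is $n^{-1/\max(10,\,4K-2)}$. Four known likelihood-based estimators attain both rates. They also attain the minimax rates $n^{-1/6}$ and $n^{-1/2}$ on natural submodels. The least favourable parameter values are explicit.

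## 1 Introduction

The ability of a continuous test to separate $K$ ordered disease classes is described by its receiver operating characteristic (ROC) surface. The volume under this surface (VUS) is the probability that $K$ subjects, one from each class, are ranked correctly (Scurfield 1996; Nakas and Yiannoutsos 2004). For $K=2$ it is the area under the ROC curve.

Often only some subjects have their class verified, and the decision to verify may depend on the class itself. For such nonignorable (NI) verification, Liu and Zhou (2010) combined logistic models for disease and verification. To Duc, Chiogna and Adimari (2016) extended the model to three classes. They derived full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and pseudo doubly robust (PDR) estimators of the VUS, and gave their asymptotic distribution. They also reported poor accuracy in moderate samples, traced it to the maximum likelihood step, and left its remedy open. Later proposals model the disease status among verified subjects instead (Yu et al. 2018; To et al. 2019; Hu et al. 2024). The asymptotic results in this literature concern a fixed parameter value.

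Selection models are known to have points of singular information (Lee and Chesher 1986; Rotnitzky et al. 2000). The closest uniform result we know is due to Song (2026), who obtains the minimax rate $n^{-1/3}$ for slopes in the Gaussian–probit selection model, using a testing-based estimator. Yang and Wu (2026) obtain exact minimax risks when a scalar nuisance parameter loses identifiability. Their examples include a logistic errors-in-variables model with squared risk of order $n^{-1/5}$. Neither paper covers the present model, in which up to $K-1$ parameters lose identifiability and the regression slopes can merge at several scales.

Here we determine the minimax rate for every $K\ge2$ and show that the four estimators above attain it. Hence no replacement for maximum likelihood can improve their worst-case rate. We follow the modulus of continuity approach of Donoho and Liu (1991), and the main work is to compute the modulus. One step adapts the multiscale clustering used for finite mixtures by Heinrich and Kahn (2018).

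Section 2 sets out the model and settles its identifiability. Section 3 gives the estimators and the rates. Section 4 illustrates the two mechanisms behind the rates, and Section 5 concludes. Proofs are in the appendices.

## 2 The NI selection model

### 2.1 Background

Let $T$ be the test result and $A$ a possibly empty vector of covariates. Let $X=(T,A^\top)^\top\in\mathbb R^d$ have law $Q$. Let $D_1,\dots,D_K$ be the class indicators, and put $\rho_k(x)=\Pr(D_k=1\mid X=x)$. With $X_1,\dots,X_K$ independent copies of $X$, the VUS is

$$
\mu=\frac{\mathbb E\{\mathrm I(T_1<\dots<T_K)\prod_k\rho_k(X_k)\}}{\prod_k\mathbb E\rho_k(X)}.\tag{1}
$$

Fix cut points $-\infty=\gamma_0<\gamma_1<\dots<\gamma_K=\infty$. The corresponding point of the ROC surface is the vector $\mathrm{TCF}$ of true class fractions, $\mathrm{TCF}_k=\Pr(\gamma_{k-1}<T\le\gamma_k\mid D_k=1)$.

Let $V$ indicate verification. We observe $n$ independent copies of $(X,Y)$, where $Y=k$ if $VD_k=1$ and $Y=0$ if $V=0$.

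### 2.2 Model settings

Write $L(u)=1/(1+e^{-u})$. The model is

$$
\rho_k(x)=\frac{e^{a_k+b_k^\top x}}{Z(x)},\qquad
\pi_k(x)=\Pr(V=1\mid D_k=1,X=x)=L(c_k+s^\top x),\tag{2}
$$

where $Z(x)=\sum_l e^{a_l+b_l^\top x}$, $a_K=0$ and $b_K=0$. The parameter is $\xi=(a,b,c,s)$, and the NI parameters are $\lambda_k=c_k-c_K$. For $K=3$ this is the model of To Duc et al. (2016). Given $X=x$, the label $Y$ has probabilities

$$
p_k=\rho_k\pi_k\quad(1\le k\le K),\qquad p_0=1-\sum_{k=1}^Kp_k .
$$

We fix $B\ge2K$ and $q>0$, and assume that:

- **(C1)** $\xi$ belongs to the set $\Xi$ of parameters with all coordinates in $[-B,B]$;
- **(C2)** $T$ has a continuous distribution, and $Q$ is at least $q$ times Lebesgue measure on $\mathcal U=[-q,q]^d$;
- **(C3)** $\mathbb E\exp(q|X|^2)\le1/q$.

Let $\mathcal Q$ be the class of laws satisfying (C2) and (C3). Any given nonsingular normal law belongs to $\mathcal Q$ when $q$ is small. We take $q$ small enough that $\mathcal Q$ contains at least one law with

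$$
0<\Pr(T>\gamma_{K-1})<1,\qquad \operatorname{Var}\max(T_1,T_2)\ne\operatorname{Var}\min(T_1,T_2).\tag{3}
$$

For example, if the density of $T$ increases linearly from zero over an interval, the two variances are in the ratio $6:11$.

Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $K,d,B,q$ and on the fixed number $\delta$ introduced below. In lower bounds they may also depend on the cut points and the chosen law $Q$.

### 2.3 Identifiability

For two parameters $\xi,\xi^*$, with stars marking quantities computed at $\xi^*$, put

$$
\Delta^2=\sum_{k=1}^K\int_{\mathcal U}(p_k-p_k^*)^2\,dx
$$

and

$$
\epsilon=|s|+|s^*|,\qquad
\eta=\frac{|s-s^*|}{\epsilon}+\max_k|c_k-c_k^*|,\qquad
R=\epsilon+\max_{k,l}|b_k-b_l|,
$$

with $0/0=0$. These quantities are bounded on $\Xi\times\Xi$. For fixed $\delta\in(0,1]$, call class $i$ *isolated* if $|b_i-b_k|\ge\delta$ for all $k\ne i$.

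**Theorem 1 (Stability).** *For all $\xi,\xi^*\in\Xi$:*

*(a) $|b-b^*|^5\lesssim\Delta$;*

*(b) $\eta\min\{\epsilon^5,\ R^K\epsilon^{K-1}\}\lesssim\Delta$;*

*(c) $\eta\epsilon^3\lesssim\Delta$ if some class is isolated under $\xi$, and $\eta\epsilon\lesssim\Delta$ if every class is.*

**Corollary 1 (Identifiability).** *For $\xi,\xi^*\in\Xi$ and a common $Q\in\mathcal Q$,*

$$
|\mu-\mu^*|\lesssim\Delta^{2/\max(10,\,2K-1)},\qquad
|\mathrm{TCF}-\mathrm{TCF}^*|\lesssim\Delta^{1/\max(5,\,2K-1)}.\tag{4}
$$

*In particular, both quantities are always identifiable. In the unrestricted parameter space, $\xi$ is identifiable if and only if $s\ne0$ or $b_1,\dots,b_K$ are distinct.*

The last statement corrects the criterion in Section 2.4 of To Duc et al. (2016), which asks only that $\rho_1$ and $\rho_2$ depend on $T$. A parameter with $s=0$ and $b_1=b_2\neq0$ meets that criterion but is not identifiable.

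## 3 Main results

### 3.1 VUS estimators

Let $\hat\xi$ be a measurable maximizer of $\sum_i\log p_{Y_i}(X_i)$ over $\Xi$. With $\rho_{k(0)}=\rho_k(1-\pi_k)/p_0$, the four methods replace $D_k$ by the following weights $\psi_k(X,Y;\xi)$:

$$
\begin{aligned}
&\text{FI: }\ \rho_k, &&\text{MSI: }\ VD_k+(1-V)\rho_{k(0)},\\
&\text{IPW: }\ VD_k/\pi_k, &&\text{PDR: }\ VD_k/\pi_k-\rho_{k(0)}\Big(\sum_lVD_l/\pi_l-1\Big).
\end{aligned}
$$

Under $\xi$, each weight has conditional mean $\rho_k(X)$ given $X$. Put $\hat\psi_{ki}=\psi_k(X_i,Y_i;\hat\xi)$ and

$$
\hat\mu=\frac{\sum\mathrm I(T_{i_1}<\dots<T_{i_K})\prod_k\hat\psi_{ki_k}}{\sum\prod_k\hat\psi_{ki_k}},\qquad
\widehat{\mathrm{TCF}}_k=\frac{\sum_i\mathrm I(\gamma_{k-1}<T_i\le\gamma_k)\hat\psi_{ki}}{\sum_i\hat\psi_{ki}}.
$$

The sums in $\hat\mu$ run over distinct $i_1,\dots,i_K$. Each ratio is truncated to $[0,1]$, and is set to zero if its denominator vanishes.

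### 3.2 Minimax behavior

For a target $\vartheta$ and a set $\Xi'\subseteq\Xi$, let

$$
\mathcal R_n(\vartheta;\Xi')=\inf_{\tilde\vartheta}\ \sup_{\xi\in\Xi',\,Q\in\mathcal Q}\mathbb E|\tilde\vartheta-\vartheta|,
$$

where the infimum is over all estimators.

**Theorem 2 (Minimax rates).** *For every $K\ge2$, as $n\to\infty$,*

$$
\mathcal R_n(\mu;\Xi)\asymp n^{-1/\max(10,\,2K-1)},\qquad
\mathcal R_n(\mathrm{TCF};\Xi)\asymp n^{-1/\max(10,\,4K-2)}.
$$

*The FI, MSI, IPW and PDR estimators attain both rates. The lower bounds remain valid when $Q$ is any fixed, known member of $\mathcal Q$ satisfying (3).*

Table 1 lists the first few exponents.

**Table 1.** The exponent $\alpha$ in the minimax rate $n^{-\alpha}$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| VUS | 1/10 | 1/10 | 1/10 | 1/10 | 1/11 | 1/13 |
| TCF | 1/10 | 1/10 | 1/14 | 1/18 | 1/22 | 1/26 |

Let $\Xi_1$ be the part of $\Xi$ where some class is isolated. Let $\Xi_2$ be the part where $|s|\ge\delta$ or every class is isolated.

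**Theorem 3 (Submodels).** *As $n\to\infty$:*

*(a) $\mathcal R_n(\mu;\Xi_1)\asymp n^{-1/6}$ for $K\ge3$, and $\mathcal R_n(\mu;\Xi_2)\asymp n^{-1/2}$ for $K\ge2$. The four estimators attain these rates without knowledge of the submodel.*

*(b) Let $\delta_n\downarrow0$. The vector $\lambda$ can be estimated consistently, uniformly over $\{\xi\in\Xi:|s|\ge\delta_n\}$, if and only if $n\delta_n^{\max(10,\,4K-2)}\to\infty$. In that case maximum likelihood does so.*

For $K=3$, some class is isolated for some $\delta$ exactly when the disease probabilities depend on $X$. Bounding this dependence away from zero therefore improves the rate only from $n^{-1/10}$ to $n^{-1/6}$.

## 4 An illustration

The two terms in each maximum come from different pairs of nearly indistinguishable models. In both pairs $t=hT$ for a small $h>0$, and the covariates $A$ have zero coefficients.

**Pair I: exchanging the two regressions.** Let classes $1,\dots,K-1$ share the probability $1-\rho_K$ equally. For $k<K$, set

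$$
\begin{aligned}
1/\rho_K&=1+\tfrac23e^{-5t},& 1/\pi_K&=1+\tfrac13e^{-4t},& 1/\pi_k&=1+3e^{-4t},\\
1/\rho_K^*&=1+\tfrac13e^{-4t},& 1/\pi_K^*&=1+\tfrac23e^{-5t},& 1/\pi_k^*&=1+\tfrac32e^{-5t}.
\end{aligned}
$$

Then $p_K=p_K^*$. The sum $p=\sum_{k=1}^{K-1}p_k$ satisfies $1/p=(1+\frac32e^{5t})(1+3e^{-4t})$ and $p^*(t)=p(-t)$. Hence

$$
1/p-1/p^*=3\sinh5t-6\sinh4t+9\sinh t=27t^5+O(t^7).\tag{5}
$$

So $\Delta\lesssim h^5$, although the disease slopes differ by $h$.

The effect is visible at ordinary effect sizes. Take $T$ uniform on $[-1,1]$ and $h=0.2$. The disease log-odds ratios are then $1$ and $0.8$, and $\rho_K(0)$ is $0.60$ in one model and $0.75$ in the other.

The Taylor coefficients in (5) are nonnegative, and the value at $T=1$ is below $0.009$. Also $10\le1/p,1/p^*\le12$ and $p_0^*\ge0.2$. Thus $|p-p^*|\le9\cdot10^{-5}|T|^5$, and the $\chi^2$ divergence for one subject is at most $17(9\cdot10^{-5})^2/11<1.26\cdot10^{-8}$. By Pinsker's inequality, with one million subjects, every 5% test of one model against the other has power below 13%.

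**Pair II: reversing the verification process.** Put $N=2K-1$ and $u_j=\binom Nje^{jt}$ for $0\le j\le N$. Let $Z_0$ and $Z_1$ be the sums of $u_j$ over even and odd $j$, respectively, and set

$$
\rho_k=\frac{u_{2k-2}}{Z_0},\qquad \rho_k^*=\frac{u_{2k-1}}{Z_1},\qquad
\pi_k=1-\pi_k^*=\frac{u_{2k-1}}{u_{2k-2}+u_{2k-1}}.
$$

Both models have the form (2), and $p_k/p_k^*=Z_1/Z_0$ for all $k\ge1$. Since $Z_0-Z_1=(1-e^t)^N$, we get $\Delta\lesssim h^{2K-1}$.

Here $b=b^*$, and all class distributions are tilted by one common factor, close to $e^{hT}$. This changes the true class fractions at order $h$ but the VUS only at order $h^2$, which accounts for the difference between the rows of Table 1. Reversing a logistic response mechanism is known to cause exact nonidentifiability for normal outcomes (Miao et al. 2016). Pair II is an approximate, discrete counterpart of that example.

## 5 Conclusion

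Model (2) always identifies the VUS, but identification is very weak near parameters where verification depends on the class alone and some disease slopes coincide. This is compatible with root-$n$ normality at fixed regular parameters, and shows that such limits cannot hold uniformly.

The loss comes from estimating $\lambda$. If $\lambda$ is known, the identity $e^{-c_K-s^\top x}=p_0/\sum_{k\ge1}e^{-\lambda_k}p_k$ and Lemma 1 below give $\eta\epsilon\lesssim\Delta$. Our proofs then yield the rate $n^{-1/2}$ throughout.

Our constants are not explicit, and the upper bounds exclude discrete covariates through (C2). The VUS lower bound $n^{-1/(2K-1)}$ uses the asymmetry in (3). For $K\ge6$ we have not determined the VUS rate when $Q$ is one fixed law under which $T$ is symmetric.

## Appendix 1

We use three lemmas, proved in Appendix 2. In arguments with sequences the index is suppressed, bars denote limits, and the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the sequence. Convergence of functions means convergence of every Taylor coefficient at zero.

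**Lemma 1.** *For $0\le k\le K$ and every multi-index $\alpha$,*

$$
|\partial^\alpha(p_k-p_k^*)(x)|+|\partial^\alpha\log(p_k/p_k^*)(x)|\le C_\alpha\Delta e^{C_\alpha|x|}.
$$

*For a common $Q\in\mathcal Q$, the Kullback–Leibler divergence between the two laws of $(X,Y)$ satisfies $\mathrm{KL}\asymp\Delta^2$.*

The next lemma concerns a pair of classes $k\neq l$. For real $\sigma$, put

$$
z_k(u)=\sigma\{L(c_k+\sigma u)-\tfrac12\},\qquad\phi=z_k-z_l,\qquad S=z_k+z_l.
$$

The equation $z_k'=\sigma^2/4-z_k^2$ gives

$$
\phi'=-S\phi,\qquad\phi''=(S^2-S')\phi,\qquad\sigma^2=2S'+S^2+\phi^2.\tag{6}
$$

Write $f=\phi(0)$, $\phi_j=\phi^{(j)}(0)$ and $\Gamma=\max_{1\le j\le4}|\phi_j-\phi_j^*|$.

**Lemma 2.** *Along a convergent sequence of values $(\sigma,c,\sigma^*,c^*)$:*

*(a) if $\bar\sigma\bar\sigma^*\ne0$, then $f-f^*=O(\Gamma)$;*

*(b) if $\bar\sigma\ne0=\bar\sigma^*$, then $|f|+|f^*|^3=O(\Gamma)$.*

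*Consequently, $|f-f^*|^3\lesssim\Gamma$ whenever $|\sigma|+|\sigma^*|=1$ and $c,c^*\in[-B,B]^K$.*

**Lemma 3.** *Consider bounded sequences of real numbers $\epsilon>0$ and $b_1,\dots,b_K$, and sequences of smooth functions $g_k$ converging to*

$$
\bar g_k(u)=\alpha_k+\alpha_k'\int_0^ue^{\theta v}\,dv .
$$

*Suppose that either the $\alpha'_k$ are nonzero and of one sign, or they all vanish and the $\alpha_k$ are nonzero and of one sign. Put $F(t)=\sum_ke^{b_kt}g_k(\epsilon t)$ and $R=\epsilon+\max_{k,l}|b_k-b_l|$. Then, along a subsequence,*

$$
\max_{0\le j\le2K-1}|F^{(j)}(0)|\gtrsim R^K\epsilon^{K-1}.
$$

### Proof of Theorem 1

Choose a unit vector $e$ with $|e^\top v|\ge|v|/C$ for every $v$ among $s$, $s^*$, $s-s^*$, $b_k-b_l$ and $b_k-b_k^*$. It exists because, for $e$ uniform on the sphere, each inequality fails with a probability tending to zero as $C\to\infty$, uniformly in $v$.

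Restricting to the line $x=te$ changes $\epsilon$, $\eta$, $R$, $|b-b^*|$ and the separations by bounded factors. We may therefore treat all slopes as scalars, keeping the original $\Delta$. By Lemma 1, each derivative of $p_k-p_k^*$ and of $\log(p_k/p_k^*)$ at $t=0$ is $O(\Delta)$.

If $\epsilon=0$, then $b_k=\{\log(p_k/p_K)\}'$ and all claims are immediate. Otherwise put $\sigma=s/\epsilon$, $\sigma^*=s^*/\epsilon$ and $u=\epsilon t$. We have the identities

$$
\frac{d}{dt}\log\frac{p_k}{p_l}=b_k-b_l-\epsilon\phi(\epsilon t),\tag{7}
$$

$$
\sum_ke^{a_k+b_kt}\Big(1-\frac{\pi_k}{\pi_k^*}\Big)=Z\sum_k\frac{p_k^*-p_k}{\pi_k^*}.\tag{8}
$$

By (7), $|\phi_j-\phi_j^*|\lesssim\Delta/\epsilon^{j+1}$ for $j\ge1$, so $\Gamma\lesssim\Delta/\epsilon^5$. Each derivative of (8) at zero is $O(\Delta)$.

*Part (a).* Taking $l=K$ in (7) gives $|b_k-b_k^*|\lesssim\epsilon|f-f^*|+\Delta$. Since $|f-f^*|\le1$, Lemma 2 gives $\epsilon^5|f-f^*|^5\lesssim\epsilon^5\Gamma\lesssim\Delta$.

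*Part (b).* If the claim fails, there is a sequence with $\eta>0$ along which

$$
\Delta=o(\eta\epsilon^5),\qquad\Delta=o(\eta R^K\epsilon^{K-1}).\tag{9}
$$

Pass to a subsequence on which the finitely many bounded scalars used below converge. For each pair of classes we have $\Gamma=o(\eta)$, so $\bar f=\bar f^*$ by Lemma 2.

*Case 1: $\bar f\neq0$ for some pair.* Then $\bar\sigma\bar\sigma^*\neq0$ and the $\bar c_k$ are not all equal. Hence every class belongs to a pair with $\bar f\ne0$.

For such a pair, (6) expresses $z_k(0)$, $z_l(0)$ and $\sigma^2$ as smooth functions of $(f,\phi_1,\phi_2)$. By Lemma 2(a), they differ from their starred versions by $O(\Gamma)$. Recall that $L(c_k)=\frac12+z_k(0)/\sigma$. If $\bar\sigma^*=\bar\sigma$, we obtain $\eta=O(\Gamma)=o(\eta)$, which is impossible.

Hence $\bar\sigma^*=-\bar\sigma$, $\bar c^*=-\bar c$ and $\bar\eta\ge1$. As functions of $u$,

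$$
g_k:=\frac{e^{a_k}}{\eta}\Big(1-\frac{\pi_k}{\pi_k^*}\Big)\longrightarrow\frac{e^{\bar a_k}}{\bar\eta}\big(1-e^{\bar c_k+\bar\sigma u}\big).
$$

These limits satisfy the hypothesis of Lemma 3.

*Case 2: $\bar f=\bar f^*=0$ for every pair.* Then $\bar\sigma=0$ or all $\bar c_k$ are equal. In either case $\pi_k/\pi_1$, as a function of $u$, converges to a positive constant. With $w_k=e^{-c_k}$, put

$$
g_k:=\frac{e^{a_k+\sigma u}}{\eta\pi_1}\Big(1-\frac{\pi_k}{\pi_k^*}\Big)
=e^{a_k}\frac{\pi_k}{\pi_1}\Big\{\frac{w_k-w_k^*}{\eta}-w_k^*\,\frac{\sigma-\sigma^*}{\eta}\int_0^ue^{(\sigma-\sigma^*)v}dv\Big\}.
$$

If $(\sigma-\sigma^*)/\eta$ has a nonzero limit, the first alternative of Lemma 3 holds.

Otherwise $\bar\sigma=\bar\sigma^*=\pm\frac12$. The $\bar c_k$ are then all equal, and so are the $\bar c_k^*$. Lemma 2(a) gives $f-f^*=o(\eta)$, so $\{\pi_k(0)-\pi_k^*(0)\}/\eta$ has the same limit for every $k$. This limit is nonzero, because $\max_k|c_k-c_k^*|/\eta\to1$. Since $w_k-w_k^*=1/\pi_k(0)-1/\pi_k^*(0)$, the second alternative holds.

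In both cases, $\eta F$ is the left side of (8) times a function with bounded derivatives at zero. Thus $F^{(j)}(0)=O(\Delta/\eta)$, and Lemma 3 contradicts (9).

*Part (c).* By (b), we need only consider small $\epsilon$. Now regard $G_k=e^{a_k}(1-\pi_k/\pi_k^*)$ as a function of $t$. It is a smooth function of $(\epsilon t,\sigma,c,\sigma^*,c^*)$ that vanishes when $\eta=0$. Hence $G_k^{(j)}(0)=O(\eta\epsilon^j)$.

Let class $i$ be isolated and put $P(z)=\prod_{k\ne i}(z-b_k)^5$, so that $|P(b_i)|\gtrsim1$. Apply $(\partial_t-b_i)^jP(\partial_t)$ to (8) at zero. The terms with $k\ne i$ contribute $O(\eta\epsilon^5)$, so

$$
P(b_i+\partial_t)G_i^{(j)}(0)=O(\Delta+\eta\epsilon^5).
$$

Descending from $j=4$ to $j=0$ gives $G_i^{(j)}(0)=O(\Delta+\eta\epsilon^5)$. Since $(\log\pi_i)'=s(1-\pi_i)$, the cases $j=0,1$ imply

$$
|c_i-c_i^*|+|s-s^*|\lesssim\Delta+\eta\epsilon^5.\tag{10}
$$

If every class is isolated, (10) gives $\eta\epsilon\lesssim\Delta$ for small $\epsilon$.

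For the remaining claim, suppose that $\epsilon\to0$ and $\Delta=o(\eta\epsilon^3)$. By (10), $|c_i-c_i^*|+|\sigma-\sigma^*|=o(\eta)$, so $|\sigma|\to\frac12$. For the pair $(k,i)$, with $\Psi=(L',L'')$,

$$
(\phi_1/\sigma^2,\ \phi_2/\sigma^3)=\Psi(c_k)-\Psi(c_i).
$$

As $\phi_j-\phi_j^*=o(\eta)$ for $j=1,2$, we get $\Psi(c_k)-\Psi(c_k^*)=o(\eta)$. The identity $L''/L'=1-2L$ then gives $c_k-c_k^*=o(\eta)$ for every $k$. Thus $\eta=o(\eta)$, a contradiction. ∎

### Proof of Corollary 1

Put $\omega(x)=\rho_K(x)/\rho_K(0)$, so that $\rho_k(x)$ is proportional to $e^{b_k^\top x}\omega(x)$. We have

$$
|\nabla\log(\pi_k/\pi_k^*)|=|s(1-\pi_k)-s^*(1-\pi_k^*)|\lesssim\eta\epsilon(1+|x|).
$$

Since $\rho_k=p_k/\pi_k$ and $\omega,\omega^*$ are bounded, Lemma 1 gives

$$
|\omega(x)-\omega^*(x)|\lesssim(\eta\epsilon+\Delta)e^{C|x|},\qquad|b-b^*|\lesssim\eta\epsilon+\Delta.
$$

For $v\in[0,1]$, let $M(b,v)$ be (1) with $\rho_k$ replaced by $e^{b_k^\top x}\{\omega+v(\omega^*-\omega)\}$, where $\omega,\omega^*$ are held fixed as $b$ varies. The denominators are bounded below by (C2). By (C3), $|\partial_bM|\lesssim1$ and $|\partial_b\partial_vM|\lesssim\eta\epsilon+\Delta$.

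Moreover $M(0,v)=1/K!$ for all $v$, because all classes then have the same distribution. As $|b|\lesssim R$, it follows that

$$
|\mu-\mu^*|=|M(b,0)-M(b^*,1)|\lesssim|b-b^*|+R\eta\epsilon+\Delta.\tag{11}
$$

The same interpolation, using first derivatives only, gives

$$
|\mu-\mu^*|+|\mathrm{TCF}-\mathrm{TCF}^*|\lesssim\eta\epsilon+\Delta.\tag{12}
$$

Since $\eta$ is bounded, Theorem 1(b) shows that $(\eta\epsilon)^5\lesssim\Delta$ or $R^K(\eta\epsilon)^{K-1}\lesssim\Delta$. In the second case, $R\gtrsim\eta\epsilon$ gives both $(\eta\epsilon)^{2K-1}\lesssim\Delta$ and $(R\eta\epsilon)^{K-1/2}\lesssim\Delta$. Now (4) follows from (11), (12) and Theorem 1(a).

Suppose next that two parameters give the same observed law. Enlarging $B$, we may assume that both lie in $\Xi$, and then $\Delta=0$. If $\epsilon>0$, Theorem 1(b) gives $(s,c)=(s^*,c^*)$. If $\epsilon=0$ and the $b_k$ are distinct, (8) gives the same conclusion, by linear independence of exponentials. In both cases $\rho_k=\rho_k^*$, so $\xi=\xi^*$.

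Conversely, let $s=0$ and $b_k=b_l$ with $k\neq l$. We can vary $e^{a_k}$ slightly while keeping $e^{a_k}+e^{a_l}$, $e^{a_k}\pi_k$ and $e^{a_l}\pi_l$ fixed, and then renormalize so that $a_K=0$. This changes $\xi$ but not the observed law. ∎

### Proof of Theorems 2 and 3: upper bounds

Let $\hat\Delta$ be the value of $\Delta$ for the pair $(\xi,\hat\xi)$. We first show that

$$
\mathbb E\hat\Delta^2\lesssim1/n.\tag{13}
$$

Let $\mathcal H$ be the $L^2$ Sobolev space of order $d$ on $\mathbb R^d$. Evaluation at $x$ is represented by an element $\kappa_x\in\mathcal H$ whose norm does not depend on $x$. Let $w(x)=\exp\{C(1+|x|^2)^{1/2}\}$ with $C$ large. Lemma 1 gives $\|w^{-1}\log(p_k^*/p_k)\|_{\mathcal H}\lesssim\Delta$ for every $\xi^*\in\Xi$. Put

$$
J_{ik}=\mathrm I(Y_i=k)w(X_i)\kappa_{X_i},\qquad
W=\sum_{k=0}^K\Big\|\frac1n\sum_i(J_{ik}-\mathbb EJ_{ik})\Big\|_{\mathcal H}.
$$

Independence and (C3) give $\mathbb EW^2\lesssim1/n$. By Cauchy–Schwarz, the average log-likelihood ratio of $\xi^*$ to $\xi$ is at most $-\mathrm{KL}+C\Delta W$, simultaneously for all $\xi^*$. It is nonnegative at $\hat\xi$, and $\mathrm{KL}\asymp\Delta^2$. Hence $\hat\Delta\lesssim W$, which proves (13).

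For fixed $\xi^*$ in place of $\hat\xi$, the normalized numerator and denominator of $\hat\mu$ are U-statistics. Each derivative of $\psi_k$ in $\xi^*$ is bounded by $Ce^{C|X|}$. So these U-statistics and their derivatives in $\xi^*$ have variance $O(1/n)$. By the Sobolev inequality on the cube $\Xi$, their maximal deviation $W'$ from their means over $\Xi$ satisfies $\mathbb EW'^2\lesssim1/n$.

By Lemma 1,

$$
\mathbb E_\xi\{\psi_k(X,Y;\xi^*)\mid X\}=\rho_k^*(X)+O(\Delta e^{C|X|}).
$$

The two means are therefore within $O(\Delta)$ of the numerator and denominator of (1) at $\xi^*$, and that denominator is bounded below. Thus

$$
|\hat\mu-\mu(\hat\xi,Q)|\lesssim W'+\hat\Delta
$$

when the right side is below a small constant. Otherwise the bound holds because both terms on the left lie in $[0,1]$. The same argument applies to $\widehat{\mathrm{TCF}}$.

Together with (4), (13) and Jensen's inequality, this gives the upper bounds of Theorem 2.

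For Theorem 3(a), use (12) in place of (4). Theorem 1 gives $\eta\epsilon\lesssim\Delta^{1/3}$ on $\Xi_1$ and $\eta\epsilon\lesssim\Delta$ on $\Xi_2$. For Theorem 3(b), Theorem 1(b) gives $|\hat\lambda-\lambda|\lesssim\hat\Delta/\delta_n^{\max(5,2K-1)}$, and (13) proves sufficiency. ∎

### Proof of Theorems 2 and 3: lower bounds

Fix $Q\in\mathcal Q$ satisfying (3). Any two probability laws satisfy $\int\min(dP,dP^*)\ge\frac12e^{-\mathrm{KL}(P,P^*)}$ (Tsybakov 2009, Lemma 2.6). By Lemma 1, every estimator of $\vartheta$ therefore has risk at least

$$
\tfrac14|\vartheta-\vartheta^*|\exp(-Cn\Delta^2)\tag{14}
$$

at $\xi$ or at $\xi^*$. All pairs below lie in $\Xi$ for small $h$.

Suppose that each class $k$ has $Q$-density proportional to $1+h\beta_kT+O(h^2e^{C|T|})$. Let $T_{(1)}<\dots<T_{(K)}$ be the order statistics of $T_1,\dots,T_K$. Expanding the definitions gives

$$
\begin{aligned}
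\mu&=\frac1{K!}+\frac h{K!}\sum_k\beta_k(\mathbb ET_{(k)}-\mathbb ET)+O(h^2),\\
\mathrm{TCF}_K&=\Pr(T>\gamma_{K-1})+h\beta_K\operatorname{Cov}\{T,\mathrm I(T>\gamma_{K-1})\}+O(h^2).
\end{aligned}\tag{15}
$$

The covariance is positive by (3), and $\sum_k(\mathbb ET_{(k)}-\mathbb ET)=0$.

*Pair I.* Here $\beta_k=\beta_k^*=-3$ for $k<K$, while $\beta_K=2$ and $\beta_K^*=1$. By (15), both targets differ by an amount of order $h$. Taking $h=n^{-1/10}$ in (14) gives the lower bound $n^{-1/10}$ for both.

*Pair II.* We have $Z_0,Z_1=\frac12(1+e^t)^N\{1\mp\tanh^N(t/2)\}$. Let $\Phi(\alpha,\tau,\zeta)$ be the VUS when class $k$ has $Q$-density proportional to

$$
\exp\{(2k-K-1)\alpha T+\tau T\}\cosh^{-N}(\zeta T/2).
$$

The function $\Phi$ is smooth by (C3). Up to $O(h^N)$, we have $\mu=\Phi(h,-h/2,h)$ and $\mu^*=\Phi(h,h/2,h)$. Also $\Phi(0,\tau,\zeta)=1/K!$, so

$$
\mu^*-\mu=h^2\,\partial_\alpha\partial_\tau\Phi(0,0,0)+O(h^3).
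$$

Let $\mathbb E_\tau$ refer to $Q$ tilted by $e^{\tau T}$. Apply (15) to this law and use $\sum_k(2k-K-1)T_{(k)}=\sum_{k<l}|T_k-T_l|$. We obtain

$$
\partial_\alpha\Phi(0,\tau,0)=\frac1{K!}\binom K2\mathbb E_\tau|T_1-T_2|.
$$

The derivative of the last expectation at $\tau=0$ is

$$
\operatorname{Cov}(|T_1-T_2|,\,T_1+T_2)=\operatorname{Var}\max(T_1,T_2)-\operatorname{Var}\min(T_1,T_2)\neq0.
$$

Thus $|\mu-\mu^*|\asymp h^2$. Since $\beta_K^*-\beta_K=1$, we also have $|\mathrm{TCF}_K-\mathrm{TCF}_K^*|\asymp h$. Taking $h=n^{-1/(4K-2)}$ in (14) completes the proof of Theorem 2.

*The submodel $\Xi_1$.* Let $e_1$ be the coordinate vector of $T$, and put $\kappa=\tanh\frac12$. Take

$$
s=he_1,\quad(c_1,c_2)=(1,-1),\quad(a_1,a_2)=(0,1),\quad b_2=-(1+\kappa h)e_1 .
$$

Let $b_k=-e_1$ for the other $k<K$, and set the remaining intercepts to zero. Class $K$ is isolated. Since $\log\{L(1+t)/L(-1+t)\}=1-\kappa t+O(t^3)$, we have $p_1/p_2=1+O(h^3)$ on $\mathcal U$.

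Let $\xi^*$ be obtained by interchanging classes 1 and 2, so that $\Delta\lesssim h^3$. The interchange preserves the denominator of (1). It multiplies the integrand of the numerator by $e^{\kappa h(T_2-T_1)}\ge1+\kappa h(T_2-T_1)$, and that integrand is supported on $T_1<T_2$. Hence $\mu^*-\mu\gtrsim h$. Take $h=n^{-1/6}$ in (14).

*The submodel $\Xi_2$.* Take $s=e_1$ and all intercepts zero. Compare $b=0$ with $b_k^*=-n^{-1/2}e_1$ for $k<K$. Then $\Delta\lesssim n^{-1/2}$, and (14) and (15) give the bound $n^{-1/2}$.

*Necessity in Theorem 3(b).* In Pairs I and II we have $|s|,|s^*|\ge h$, and $\lambda-\lambda^*$ is a nonzero vector that does not depend on $h$. Take $h=\delta_n$, using Pair I if $K\le3$ and Pair II otherwise. If $n\delta_n^{\max(10,4K-2)}$ is bounded along a subsequence, so is $n\Delta^2$. The overlap of the two sample laws then stays bounded away from zero, which excludes uniform consistency. ∎

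## Appendix 2

### Proof of Lemma 1

Let $G(x)=\sum_{j=1}^m v_je^{\beta_j^\top x}$, with $m$ fixed, bounded exponents $\beta_j$ and arbitrary coefficients $v_j$. We claim that

$$
|\partial^\alpha G(x)|\le C_\alpha e^{C_\alpha|x|}\|G\|_{L^2(\mathcal U)}.\tag{16}
$$

In coordinate $i$, the function $G$ is annihilated by $\prod_j(\partial_i-\beta_{ji})$. Consider the $m$ solutions of this ordinary differential equation whose initial data at zero are the unit vectors. They depend continuously on the exponents and are linearly independent on $[-q,q]$. By compactness, the eigenvalues of their Gram matrix are bounded below. By Gronwall's inequality, their derivatives grow at most exponentially. Expanding $G$ in tensor products of these solutions proves (16).

Now $p_k=e^{a_k+b_k^\top x}/M_k$, where $M_k=Z/\pi_k\ge1$ is a sum of exponentials. Apply (16) to $G=M_kM_k^*(p_k-p_k^*)$. This gives the bound for $p_k-p_k^*$ when $k\ge1$, and summation gives it for $k=0$.

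All $p_k$ and $p_k^*$ are at least $C^{-1}e^{-C|x|}$. The bound for the logarithm therefore follows by differentiating

$$
\log\frac{p_k}{p_k^*}=(p_k-p_k^*)\int_0^1\frac{dv}{vp_k+(1-v)p_k^*}.
$$

Finally, $\mathrm{KL}\le\mathbb E\sum_{k=0}^K(p_k-p_k^*)^2/p_k^*\lesssim\Delta^2$ by (C3). Pinsker's inequality, applied conditionally on $X$, and (C2) give $\mathrm{KL}\ge q\Delta^2/2$. ∎

### Proof of Lemma 2

By (6), $S''=S(\phi^2-S')$. Repeated differentiation gives $\phi_j=m_jf$, where $m_1=-S(0)$, $m_2=S(0)^2-S'(0)$ and

$$
m_3=m_1H,\qquad m_4=m_2H+6m_1^2(f^2+m_2-m_1^2),\qquad H=f^2+4m_2-3m_1^2.\tag{17}
$$

If $\sigma\ne0$, both $z_k'$ and $z_l'$ are positive, so

$$
m_1^2-m_2=z_k'(0)+z_l'(0)>|z_k'(0)-z_l'(0)|=|m_1f|.\tag{18}
$$

In particular, $(m_1,m_2)\neq(0,0)$.

*Part (a).* Suppose that $f\neq f^*$ and $\Gamma=o(|f-f^*|)$ along a subsequence. By (18), $|\phi_1|+|\phi_2|\asymp|f|$, and likewise with stars. Hence $|f|\asymp|f^*|$, and we may assume that $r=f/f^*$ has a finite nonzero limit. Moreover

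$$
m_j^*=rm_j+o(|1-r|),\qquad1\le j\le4.
$$

Substitute the cases $j=1,2$ into the starred version of (17), and use $f=rf^*$. This gives

$$
\begin{aligned}
rm_3-m_3^*&=r(1-r)\,m_1U_1+o(|1-r|),\\
rm_4-m_4^*&=r(1-r)(m_2U_1+6m_1^2U_2)+o(|1-r|),
\end{aligned}
$$

where

$$
U_1=4m_2-(1+r)(3m_1^2+f^{*2}),\qquad U_2=(1+r)m_2-(1+r+r^2)m_1^2-rf^{*2}.
$$

Divide by $r(1-r)$ and pass to the limit. For the rest of this part, all symbols denote limiting values. Inequality (18) holds for both limiting parameters, and we get $U_1=0$ and $m_1U_2=0$.

If $m_1=0$, then $m_1^*=0$, and (18) gives $m_2<0$ and $rm_2=m_2^*<0$. Thus $r>0$, so $U_1<0$, a contradiction.

Otherwise $U_2=0$, and

$$
0=4U_2-(1+r)U_1=(1-r)^2(f^{*2}-m_1^2).
$$

If $r=1$, then $U_1=0$ gives $m_2>m_1^2$. If $f^{*2}=m_1^2$, it gives $m_1^2-m_2=-rm_1^2\le|m_1f|$. Both conclusions contradict (18).

*Part (b).* We may assume that $\Gamma\to0$. As $\sigma^*\to0$, all $\phi_j^*$ tend to zero. Hence so do all $\phi_j$, and $\bar f=0$ by (18).

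We next check that $(\bar m_3,\bar m_4)\ne(0,0)$. If $\bar m_1=0$, then $\bar m_4=4\bar m_2^2>0$. If $\bar m_1\ne0=\bar m_3$, then $\bar H=0$ and $\bar m_4=6\bar m_1^2(\bar m_2-\bar m_1^2)<0$. Therefore $|\phi_3|+|\phi_4|\asymp|f|$.

On the other hand $H^*,m_1^*\to0$, so (17) gives

$$
|\phi_3^*|+|\phi_4^*|=o(|\phi_1^*|+|\phi_2^*|)=o(|f|+\Gamma).
$$

It follows that $f=O(\Gamma)$, and then $\phi_1^*,\phi_2^*=O(\Gamma)$. Since $|f^*|\le|\sigma^*|$ and $m_1^{*2}-m_2^*\asymp\sigma^{*2}$,

$$
|f^*|^3\lesssim(m_1^{*2}-m_2^*)|f^*|=|m_1^*\phi_1^*-\phi_2^*|=O(\Gamma).
$$

The final assertion of the lemma follows from (a) and (b) by symmetry and compactness. ∎

### Proof of Lemma 3

We group the exponents recursively by scale, following the idea of Heinrich and Kahn (2018). For a set $I$ of $m$ indices, put $b_I=b_{\min I}$, $R_I=\epsilon+\max_{k,l\in I}|b_k-b_l|$ and

$$
G_I(u)=\sum_{k\in I}e^{(b_k-b_I)u/R_I}g_k(\epsilon u/R_I).
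$$

We prove the following claim by induction on $m$. Along a subsequence, there are numbers $\nu_I\gtrsim(\epsilon/R_I)^{m-1}$ such that $G_I/\nu_I$ converges to a function with a nonzero Taylor coefficient of degree at most $2m-1$.

For the last property, it suffices that the limit be a nonzero solution of a homogeneous linear differential equation of order $2m$ with constant coefficients. Pass to a subsequence on which $\epsilon/R_I\to\kappa$ and $(b_k-b_I)/R_I\to\beta_k$.

*Case $\kappa>0$.* This includes $m=1$. Take $\nu_I=1$. The limit is $\sum_{k\in I}e^{\beta_ku}\bar g_k(\kappa u)$, which is annihilated by $\prod_{k\in I}(\partial-\beta_k)(\partial-\beta_k-\kappa\theta)$. It is not identically zero:

- If the $\alpha_k'$ vanish, all terms have one sign.
- If they do not vanish and $\theta=0$, the terms $ue^{\beta_ku}$ cannot cancel.
- If they do not vanish and $\theta>0$, the exponent $\max_k\beta_k+\kappa\theta$ has a nonzero coefficient. For $\theta<0$, use $\min_k\beta_k+\kappa\theta$.

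*Case $\kappa=0$.* The $\beta_k$ take at least two distinct values $\beta_{(i)}$. These values partition $I$ into sets $I_i$ of sizes $m_i<m$, with $r_i=R_{I_i}/R_I\to0$. We have

$$
G_I(u)=\sum_ie^{(b_{I_i}-b_I)u/R_I}G_{I_i}(r_iu).
$$

Let $\nu_i'$ be the largest absolute Taylor coefficient of $G_{I_i}(r_iu)$ among degrees at most $2m_i-1$. By induction, along a further subsequence, $\nu_i'\gtrsim\nu_{I_i}r_i^{2m_i-1}$. Every coefficient of higher degree is $O(\nu_{I_i}r_i^{2m_i})=o(\nu_i')$.

Take $\nu_I=\max_i\nu_i'$. Along a subsequence, $G_I/\nu_I$ converges to $\sum_ie^{\beta_{(i)}u}P_i(u)$, where the polynomials $P_i$ have degree at most $2m_i-1$ and are not all zero. This limit is nonzero and is annihilated by $\prod_i(\partial-\beta_{(i)})^{2m_i}$, an operator of order $2m$.

The smallest set $I_i$ has $2m_i\le m$. Since $\epsilon\le R_{I_i}\le R_I$,

$$
\nu_I\gtrsim\Big(\frac{\epsilon}{R_{I_i}}\Big)^{m_i-1}\Big(\frac{R_{I_i}}{R_I}\Big)^{2m_i-1}\ge\Big(\frac\epsilon{R_I}\Big)^{2m_i-1}\ge\Big(\frac\epsilon{R_I}\Big)^{m-1}.
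$$

This completes the induction.

For $I=\{1,\dots,K\}$ we have $G_I(u)=e^{-b_1u/R}F(u/R)$. As $R$ and $b_1$ are bounded, the claim gives

$$
\max_{0\le j\le2K-1}|F^{(j)}(0)|\gtrsim R^{2K-1}(\epsilon/R)^{K-1}=R^K\epsilon^{K-1}.\qquad∎
$$
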